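# Locating a sphere using the minimax criterion: under SETH the exponent $d/2$ is asymptotically optimal

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the location of a sphere, of given or variable radius, that minimizes the largest distance to $n$ facilities in $\mathbb R^d$. For fixed $d$, a prescribed tolerance can be tested in time $n^{d/2+O(1)}$. Assuming the Strong Exponential Time Hypothesis (SETH), we prove that for every $\varepsilon>0$ and every sufficiently large fixed $d$, time $O(n^{(1/2-\varepsilon)d})$ is impossible. This holds for unit weights and polynomially bounded integer coordinates, and also for the width of a point set. In three dimensions, we show that the variable radius problem is at least as hard as Convolution-3SUM and as the detection of four-term arithmetic progressions.

## 1 Introduction

This paper asks how much time is needed to fit a sphere to $n$ points in $\mathbb R^d$ when the fit is measured by the largest deviation. There are two models:

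Model 1: The radius is prescribed, and only the center is sought.

Model 2: Both the center and the radius are sought.

Model 2 asks for the thinnest spherical shell containing the points. It measures roundness for $d=2$ and sphericity for $d=3$. Model 1 also tests the nominal size of the part. As the radius grows, the sphere becomes a hyperplane, and we obtain the problem of computing the width of the point set.

Brimberg, Juel and Schöbel [5] studied both models in the plane, with and without weights. They characterized optimal circles by a few extreme points, and proposed implicit enumeration in the expectation that most candidates need never be examined. This raises the question of how much enumeration can be avoided in the worst case.

In the plane, much of it can. With unit weights, Model 1 takes time $O(n\log n)$ (Duncan et al. [10]) and Model 2 takes expected time $O(n^{3/2+\varepsilon})$ (Agarwal and Sharir [1]). In dimension $d$, total enumeration examines $n^{d+O(1)}$ candidates. Chan [6] halved this exponent by listing the vertices of a polyhedron. He obtained $O(n^{\lfloor d/2\rfloor+1})$ for the thinnest shell and $O(n^{\lceil d/2\rceil})$ for the width, for $d\ge3$.

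Lower bounds have been less precise. The width is NP-hard to compute when $d$ is part of the input (Gritzmann and Klee [11]). The closest earlier result we know is that of Knauer, König and Werner [14]. They reduce clique problems to norm maximization over polytopes and to related radius problems. This excludes exponents $o(d)$ under the Exponential Time Hypothesis, but leaves the coefficient of $d$ open. We determine that coefficient.

**Theorem 1**
*Assume SETH. For every $\varepsilon\in(0,1/2)$ there is a $d_0$ such that, for each fixed $d\ge d_0$, none of Model 1, Model 2 and the width problem in $\mathbb R^d$ can be solved in time $O(n^{(1/2-\varepsilon)d})$. This holds for unit weights and integer data of polynomial size.*

The matching upper bound holds even with weights. Theorem 1 is asymptotic in $d$, and $d_0$ is not explicit. Our second result concerns $d=3$, where Chan's algorithm is quadratic.

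**Theorem 2**
*Suppose that the unweighted Model 2 in $\mathbb R^3$, with integer data of polynomial size, can be solved in time $O(n^\alpha)$, where $\alpha>1$. Then so can the following problems on integers of polynomial size.*

*(a) Given sets $T_0,\dots,T_3$ of $n$ integers, is there an arithmetic progression $t_0,t_1,t_2,t_3$ with $t_i\in T_i$?*

*(b) (Convolution-3SUM) Given three sequences of length $n$, are there $i,j$ with $a_i+b_j=c_{i+j}$?*

The 3SUM problem has a randomized reduction to (b) with logarithmic overhead [15]. Alman and Vassilevska Williams [2] recently solved 3SUM in truly subquadratic time, and the exponent has since been lowered to $1.921$ [20]. For (a) we know of no truly subquadratic algorithm.

The proof of Theorem 1 borrows two ideas. Williams [19] and Chen [8] packed Boolean vectors into integers by Chinese remaindering, and Saha, Xu and Ye [17] strengthened such encodings with number fields. Property 1 is a version of this device for products of several factors. Products of polygons are used in [14], and deformed products are studied by Amenta and Ziegler [3]. The new step is to make a product of polygons evaluate an arithmetic circuit in the small displacements of its vertices, using only two coordinates for each choice among about $n$ options.

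## 2 Notation

The facilities are $A_1,\dots,A_n\in\mathbb R^d$, with positive weights $w_j$. The Euclidean norm is $|\cdot|$. The sphere with center $X$ and radius $r$ has objective value
$$g(X,r)=\max_j w_j\,\bigl||X-A_j|-r\bigr|.$$

Following [5], Problems FU, FW, VU and VW have a fixed (F) or variable (V) radius, and are unweighted (U) or weighted (W). We use the decision form: is there a sphere with $g\le t$? Problem H asks the same question for a hyperplane and unit weights. Its optimal value is half the width.

Integers are of *polynomial size* if they are bounded by a fixed power of the input size. That power may depend on the other constants, including $d$. Times refer to the word RAM.

Our constructions choose parameters one after another, each a sufficiently large positive or negative power of the input size. The symbol $O^*(\cdot)$ hides a polynomial factor that is independent of the parameter being chosen.

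SETH [12] states that for every $\varepsilon>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $N$ variables cannot be decided in time $O(2^{(1-\varepsilon)N})$. If it is assumed for randomized algorithms, Theorem 1 holds for these too.

We use the sparsification lemma [13] in the following form. For all $q$ and $\gamma>0$ there is a $c$ such that any $q$-CNF formula can be rewritten, in time $2^{\gamma N}N^{O(1)}$, as a disjunction of at most $2^{\gamma N}$ such formulas in which each variable occurs at most $c$ times. This follows from the version with $O(N)$ clauses by branching on the frequent variables.

## 3 Sphere of infinite radius

We begin with the limiting case of a hyperplane. A formula is translated first into integer recurrences, then into linear inequalities, and finally into a set of points.

### 3.1 Packing bits into integers

A *$(K,D)$-expression* is a formal sum $E$ of at most $K$ products, each having between $1$ and $D$ factors from $\{0,1\}^b$. Its *value* is the vector obtained by adding and multiplying coordinatewise. If $\varphi$ maps $\{0,1\}^b$ to a ring, then $\varphi(E)$ is obtained by replacing each factor $u$ by $\varphi(u)$.

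We need two known facts.

(i) There is a constant $\Delta$ such that, for every power of two $\beta$, some totally real number field of degree $\beta$ has discriminant at most $\Delta^\beta$ and has the prime $2$ completely split. This is the Golod–Shafarevich theorem with prescribed splitting; see [16, 18]. One uses the unramified $2$-tower, split above $2$ and $\infty$, of a real quadratic field in which $2$ splits and sufficiently many primes ramify.

(ii) For a lattice in $\mathbb R^\beta$, the covering radius times the length of a shortest nonzero dual vector is at most $\beta/2$ [4].

**Property 1**
*For every $D$ there is a constant $C_D$ such that the following holds for each fixed $K\ge2$ and all large $b$. There are a map $\varphi:\{0,1\}^b\to\mathbb Z_{\ge0}$ and a set $V\subset\mathbb Z$ such that every $(K,D)$-expression $E$ satisfies*
$$\varphi(E)\le K^{C_Db},\qquad \varphi(E)\in V\iff E\text{ has value }0.$$
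*Values of $\varphi$, and membership in $V$ of integers up to $K^{C_Db}$, can be computed in time $2^{o(b)}$.*

Proof:
Let $\beta$ be the power of two with $\log_2b\le\beta<2\log_2b$. We first encode vectors of length $\beta$.

Let $\mathcal O$ be the ring of integers of a field as in (i), viewed as a lattice in $\mathbb R^\beta$ through its embeddings $\sigma$. The dual lattice is the inverse different, whose nonzero elements have field norm at least $\Delta^{-\beta}$ in absolute value. By the arithmetic–geometric mean inequality, their length is at least $\sqrt\beta/\Delta$. By (ii), the covering radius of $\mathcal O$ is at most $\Delta\sqrt\beta/2$.

Let $Q$ be the power of two in $(K,2K]$. Since $2$ splits completely, $\mathcal O/Q\mathcal O\cong(\mathbb Z/Q)^\beta$ as rings. Each $u\in\{0,1\}^\beta$ therefore has a representative $\psi(u)\in\mathcal O$ with
$$\frac1\beta\sum_\sigma\sigma(\psi(u))^2\le K^2\Delta^2 .$$
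The value of an expression $E$ has coordinates in $[0,K]$, so it is determined by $\psi(E)$ modulo $Q$.

Take two expressions $E,E'$. Put $M_\sigma=1+\sum\sigma(\psi(u))^2$, summing over their at most $2KD$ factors. Then
$$|\sigma(\psi(E)-\psi(E'))|\le 2KM_\sigma^{D/2}.$$
The mean of the $M_\sigma$ is at most $1+2DK^3\Delta^2$. Hence
$$|\mathrm{Norm}(\psi(E)-\psi(E'))|\le\bigl(2K(1+2DK^3\Delta^2)^{D/2}\bigr)^\beta<2^{e\beta}$$
for an integer $e\ge2$ with $e=O_D(\log K)$.

Choose a prime $\mathfrak p$ above $2$, and let $\pi:\mathcal O\to\mathcal O/\mathfrak p^{e\beta}\cong\mathbb Z/2^{e\beta}$ be the quotient map. Nonzero elements of its kernel have norm at least $2^{e\beta}$ in absolute value. Thus $\pi(\psi(E))$ determines $\psi(E)$.

Let $\varphi_0(u)\in[0,2^{e\beta})$ represent $\pi(\psi(u))$. We have shown that the integer $\varphi_0(E)$ determines the value of $E$. Moreover, $0\le\varphi_0(E)<P$, where $P=K2^{e\beta D}$. Let $V_0$ be the set of integers $\varphi_0(E)$ for which $E$ has value $0$.

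Now cut a vector $u\in\{0,1\}^b$ into $h=\lceil b/\beta\rceil$ blocks, padding with zeros. Since $P\ge b^2$, there are $h$ distinct primes $p_1,\dots,p_h$ in $(P,2P]$ when $b$ is large. Define $\varphi(u)\in[0,p_1\cdots p_h)$ to be congruent modulo $p_i$ to $\varphi_0$ of the $i$th block. Then
$$\varphi(E)\le K(2P)^{hD}\le K^{C_Db}.$$
The remainder of $\varphi(E)$ modulo $p_i$ is exactly $\varphi_0$ of the $i$th block of $E$. Let $V$ consist of the integers whose $h$ remainders all lie in $V_0$.

It remains to bound the time. By Minkowski's theorem, the field has an integral generator with one conjugate of size $2^{O(\beta)}$ and all others in $(-1,1)$. Its minimal polynomial has coefficients of size $2^{O(\beta)}$. Exhaustive search, with the standard algorithms for integral bases and prime decomposition [9], therefore finds a suitable field and the maps $\psi,\pi$ in time $2^{\beta^{O(1)}}$. The set $V_0$ is listed by trying all $2^{O(KD\beta)}$ expressions. As $\beta=O(\log b)$ and $P=b^{O(1)}$, the total time is $2^{o(b)}$. ◇

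### 3.2 Selection systems

A *selection system* has *selectors* $j$, each with *options* $i=1,\dots,m$. The selectors are partitioned into nonempty *groups* $G_1,\dots,G_T$. For each $j\in G_s$ and each option $i$, an affine function $u_{ji}(Z_1,\dots,Z_{s-1})$ is given. There is also an affine function $F(Z_1,\dots,Z_T)$. All coefficients are integers.

A choice of one option $i_j$ for each selector determines integers
$$Z_s=\sum_{j\in G_s}u_{j,i_j}(Z_1,\dots,Z_{s-1}),\qquad s=1,\dots,T.\tag{1}$$
The system is *solvable* if some choice gives $F(Z)=0$.

**Property 2**
*Fix $q$, $c$ and $k\ge2$. Let $\Psi$ be a $q$-CNF formula with $N$ variables, each occurring at most $c$ times, where $N$ is large. In time $2^{O(N\log k/\sqrt k)}$ one can list selection systems such that $\Psi$ is satisfiable if and only if one of them is solvable. The constant in this exponent depends only on $q$ and $c$.*

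*Each system has at most $k+cq$ selectors, at most $\sqrt k+cq$ groups, $m=2^{\lceil N/k\rceil}$ options, and coefficients of size $m^{O(1)}$.*

Proof:
We may assume that clauses are nonempty and contain no variable twice. Greedy coloring partitions the variables into $cq$ *layers* so that no clause meets a layer twice.

Put $\nu=\lceil N/k\rceil$. Cut each layer into sets of $\nu$ variables, the last possibly smaller. These sets are the selectors. Their options are the assignments to their variables, repeated if necessary to make $m=2^\nu$. Within each layer, form groups of $\lceil\sqrt k\rceil$ selectors, the last possibly smaller. Number the groups layer by layer. This gives the stated numbers of selectors and groups.

Each clause shares a group with fewer than $b=qc\nu\lceil\sqrt k\rceil$ other clauses. We can therefore give each clause a *slot* in $\{1,\dots,b\}$ so that clauses meeting a common group have different slots.

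Let $j\in G_s$, let $i$ be an option, and let $v$ be either $0$ or the index of a group in an earlier layer. Define $a_{jiv}\in\{0,1\}^b$ to have a $1$ exactly in the slots of the clauses such that

- the clause has a variable in $j$, and option $i$ makes that literal false;
- the last group before $G_s$ met by the clause is $G_v$, where $v=0$ means that there is none.

Given a choice of options, define vectors by the coordinatewise recurrence
$$z_s=\sum_{j\in G_s}\Bigl(a_{j,i_j,0}+\sum_{v\ne0}a_{j,i_j,v}\,z_v\Bigr).\tag{2}$$
Consider a clause meeting $G_s$. By induction, $z_s$ has a $1$ in its slot if all its literals in $G_1,\dots,G_s$ are false, and a $0$ otherwise.

Let $\theta_s$ indicate the slots of the clauses whose last group is $G_s$. Then $E=\sum_s\theta_sz_s$ counts the false clauses in each slot. It vanishes exactly when the choice satisfies $\Psi$.

Expand $E$ using (2). Each product corresponds to a sequence of selectors from strictly increasing layers. So $E$ is a $(K,D)$-expression with $K=(k+cq+1)^{cq}$ and $D=cq+1$. Apply Property 1, and set
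$$u_{ji}(Z)=\varphi(a_{ji0})+\sum_{v\neq0}\varphi(a_{jiv})Z_v .$$
The same expansion, applied to (1), gives $\sum_s\varphi(\theta_s)Z_s=\varphi(E)$.

For each $f\in V\cap[0,K^{C_Db}]$, list the system with $F(Z)=\sum_s\varphi(\theta_s)Z_s-f$. One of these is solvable exactly when $\Psi$ is satisfiable. The number of systems and the size of their coefficients are $O(K^{C_Db})$. This is $2^{O(N\log k/\sqrt k)}$, and it is $m^{O(1)}$ for fixed $k$. ◇

### 3.3 Two coordinates per selector

Consider a system with a fixed number $k$ of selectors and coefficients of size $m^{O(1)}$. Let $B$ bound all $|Z_s|$ over all choices. Let $U$ bound all $|u_{ji}|$ on the cube $[-B-1,B+1]^T$. Both bounds can be taken to be $m^{O(1)}$.

The coordinate $x_j$ will be close to the chosen option $i_j$, and its displacement from $i_j$ will carry the value of $u_{j,i_j}$. No affine function can read this displacement without knowing $i_j$. However, (1) needs only the total displacement of a group, which becomes affine once the *sum* of the options in that group is known. There are few groups, so we can afford to try all these sums.

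Let $\lambda>0$ be small. For $S\in\{1,\dots,km\}^T$, put
$$Y_s(x)=\lambda^{-1}\Bigl(\sum_{j\in G_s}x_j-S_s\Bigr).$$
Consider the following constraints on $(x,y)\in\mathbb R^{2k}$, for all $j$, $i$ and $s$:
$$\tfrac34\le x_j\le m+\tfrac14,\quad 0\le y_j\le(m+1)^2,\quad |Y_s(x)|\le B,\quad F(Y(x))=0,\tag{3}$$
$$y_j\ge 2ix_j-i^2+\tfrac34\bigl|x_j-i-\lambda u_{ji}(Y(x))\bigr|.\tag{4}$$
They amount to $O(m)$ linear inequalities.

**Property 3**
*For a sufficiently small $\lambda=m^{-O(1)}$, the following hold.*

*(a) If the system is solvable, then for some $S$ there is a solution of (3) and (4) with $\sum_j(y_j-x_j^2)=0$.*

*(b) If, for some $S$, a point violates each constraint by at most $\lambda^2$ and has $\sum_j(y_j-x_j^2)\le\lambda^2$, then the system is solvable.*

Proof:
(a) Take a solving choice with values $Z$, and set
$$S_s=\sum_{j\in G_s}i_j,\qquad x_j=i_j+\lambda u_{j,i_j}(Z),\qquad y_j=x_j^2 .$$
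Assume $\lambda U\le1/10$. Then $Y(x)=Z$, and (3) holds. Constraint (4) becomes
$$(x_j-i)^2\ge\tfrac34|x_j-i-\lambda u_{ji}(Z)|.$$
For $i=i_j$ the right side is zero. For $i\ne i_j$ we have $|x_j-i|\ge0.9$, and $a^2\ge\frac34(a+0.1)$ for all $a\ge0.9$.

(b) Let $i_j$ be an option nearest to $x_j$, and put
$$\delta_j=x_j-i_j,\qquad e_j=\delta_j-\lambda u_{j,i_j}(Y(x)).$$
By (3), $|\delta_j|\le1/2$ and $|e_j|\ge|\delta_j|-\lambda U$. Summing (4) over $j$, with $i=i_j$, gives
$$\tfrac34\sum_j|e_j|\le\sum_j\delta_j^2+(k+1)\lambda^2.\tag{5}$$
Since $\delta_j^2\le|\delta_j|/2$, it follows that $\sum|\delta_j|=O^*(\lambda)$. Substituting this back into (5) gives $\sum|e_j|=O^*(\lambda^2)$.

The integer $\sum_{j\in G_s}i_j-S_s$ equals $\lambda Y_s(x)-\sum_{j\in G_s}\delta_j$. This is $O^*(\lambda)$, so the integer is zero. Therefore
$$Y_s(x)=\lambda^{-1}\sum_{j\in G_s}\delta_j=\sum_{j\in G_s}u_{j,i_j}(Y(x))+O^*(\lambda).$$
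Let $Z$ be determined by the choice $(i_j)$ through (1). Induction on $s$ gives $Z_s=Y_s(x)+O^*(\lambda)$, because $T$ is constant. By (3), the integer $F(Z)$ is $O^*(\lambda)$, and so it is zero. ◇

For a finite set $W$ of vectors, let
$$\omega(W)=\min_{|e|=1}\max_{v\in W}|v\cdot e|.$$
This is half the width of $W\cup-W$.

**Property 4**
*For each $S$ one can construct, in time $m(\log m)^{O(1)}$, a set $W\subset\mathbb Q^{2k+1}$ of $O(m)$ vectors of length $m^{O(1)}$, and rationals $t,\zeta\ge m^{-O(1)}$ with $t+\zeta<1$, such that the following holds. If the system is solvable, then $\omega(W)\le t-\zeta$ for some $S$. Otherwise $\omega(W)\ge t+\zeta$ for every $S$.*

Proof:
Put $\eta=\lambda^2/2$, and change coordinates to $z=(x,\ \tau y-\frac1{2\tau}\mathbf 1)$. Then
$$|z|^2=\rho-\sum_j(y_j-x_j^2)+\tau^2|y|^2,\qquad\text{where }\rho=\frac{k}{4\tau^2}.$$
Choose $\tau$ so that $\tau^2|y|^2\le\eta$ whenever all $|y_j|\le(m+2)^2$. Write (3) and (4), without rescaling, as $a_l\cdot z-b_l\le0$.

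In the solvable case, Property 3 gives, for some $S$, a feasible $z$ with $|z|^2\ge\rho$. In the unsolvable case it gives
$$a_l\cdot z-b_l\le\eta\ \text{ for all }l\quad\Longrightarrow\quad|z|^2<\rho-\eta.\tag{6}$$

Choose $\kappa>0$ so that $\kappa|a_l\cdot z-b_l|\le2$ for all $l$, throughout the box given by the bounds on $x$ and $y$ in (3). Define the centrally symmetric polyhedron
$$\mathcal P=\{(z,h):\ |h|\le1,\ \ |h+\kappa(a_l\cdot z-b_lh)|\le1\ \text{ for all }l\}.$$
It contains $(z,1)$ for every feasible $z$. Its points with $h\ge0$ satisfy
$$a_l\cdot z-b_l\le(1-h)J,\qquad\text{where }J=\kappa^{-1}+\max_l|b_l|.\tag{7}$$
The box constraints are among these, so $|z|\le\Lambda$ on $\mathcal P$, with $\Lambda=m^{O(1)}$.

Choose $H\ge2$ with $H^2\eta/J\ge\Lambda^2+\eta$, and let $\mu$ be the maximum of $|z|^2+H^2h^2$ over $\mathcal P$. In the solvable case, $\mu\ge\rho+H^2$ for some $S$.

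In the unsolvable case, $\mu\le\rho+H^2-\eta$. To see this, assume by symmetry that $h\ge0$. If $1-h\le\eta/J$, apply (7) and (6). Otherwise
$$|z|^2+H^2h^2\le\Lambda^2+H^2(1-\eta/J)\le H^2-\eta .$$

In the coordinates $p=(z,Hh)$, the polytope $\mathcal P$ has the form $\{p:|v\cdot p|\le1\text{ for all }v\in W\}$. This defines $W$, and $\omega(W)=\mu^{-1/2}$. The numbers $(\rho+H^2)^{-1/2}$ and $(\rho+H^2-\eta)^{-1/2}$ are less than $1$ and differ by at least $m^{-O(1)}$. Place $t-\zeta$ and $t+\zeta$ between them. ◇

## 4 Sphere of fixed radius

### 4.1 Unweighted case

A sphere may fit $W\cup-W$ much better than any hyperplane does. A few distant facilities prevent this.

**Property 5**
*Let $W$ and $\zeta$ be as in Property 4, and fix $d\ge2k+2$. One can construct $O(m)$ facilities in $\mathbb R^d$ and a radius $r_0$, all of size $m^{O(1)}$, such that:*

*(a) some sphere of radius $r_0$, and some hyperplane, has objective value at most $\omega(W)+\zeta/2$;*

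*(b) every sphere of any radius, and every hyperplane, has objective value at least $\min\{1,\ \omega(W)-\zeta/2\}$.*

Proof:
Place $W$ in the first $2k+1$ coordinates, and let $\Gamma=\max_{v\in W}|v|$. The facilities are the origin, the points $\pm v$ for $v\in W$, and the points $\pm Lf$ for each remaining coordinate vector $f$. Here $L\ge\Gamma$ is large.

For a unit vector $e$ and $s\ge2|A|$ we have
$$0\le|se-A|-(s-e\cdot A)\le|A|^2/s.\tag{8}$$

We prove (b) first. Suppose $g(X,r)\le1$, and put $s=|X|$. Any two distances from $X$ to the facilities differ by at most $2$, and one of these distances is $s$. Consequently
$$2s^2+2L^2=|X+Lf|^2+|X-Lf|^2\le2(s+2)^2,$$
$$4L|X\cdot f|=\bigl||X+Lf|^2-|X-Lf|^2\bigr|\le4(s+2).$$
For large $L$, these give $s\ge L^2/4-1$ and $|X\cdot f|\le2s/L$. The projection of $X/s$ on the first $2k+1$ coordinates thus has length at least $1-4d/L^2$.

Some $v\in W$ therefore has $|v\cdot X|/s\ge\omega(W)(1-4d/L^2)$. By (8),
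$$2g(X,r)\ge\bigl||X+v|-|X-v|\bigr|\ge2\omega(W)(1-4d/L^2)-\Gamma^2/s .$$
The right side is $2\omega(W)-O^*(L^{-2})$. A sufficiently large $L$ proves (b) for spheres, and hyperplanes follow as limits of spheres.

For (a), let $e\in\mathbb R^{2k+1}$ attain $\omega(W)$. The hyperplane $e^\perp$ has objective value $\omega(W)$. By (8), $g(r_0e,r_0)\le\omega(W)+L^2/r_0$ for $r_0\ge2L$. Take $r_0\ge2L^2/\zeta$. ◇

Round the facilities to a fine grid, moving each by less than $\zeta/4$, and scale so that the facilities, $r_0$ and $t$ become integers of size $m^{O(1)}$. The answer at tolerance $t$ still separates the two cases of Property 4. It does so for Problems FU, VU and H alike.

We can now assemble the reduction.

**Algorithm 1** (satisfiability of a $q$-CNF formula, using a solver for Problem FU in $\mathbb R^d$):

Step 1.
Apply the sparsification lemma with $\gamma=\varepsilon/2$. Let $c$ be the resulting constant, and put $k=\lfloor d/2\rfloor-1-cq$.

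Step 2.
For each sparse formula, list the selection systems of Property 2. Each has $k'\le k+cq$ selectors, so $2k'+2\le d$.

Step 3.
For each system and each vector $S$, construct the facilities of Properties 4 and 5, and call the solver with tolerance $t$.

Step 4.
Report that the formula is satisfiable if and only if some call answers yes. ◇

Proof of Theorem 1 for Model 1 and the width:
Given $\varepsilon$, use SETH to choose $q$ so that $q$-CNF satisfiability cannot be decided in time $O(2^{(1-\varepsilon)N})$. This also fixes $c$. Algorithm 1 is correct by Properties 2, 4 and 5.

Write $o_d(1)$ for a quantity that tends to zero as $d\to\infty$, with $q$ and $c$ fixed. Step 2 produces $2^{o_d(1)N}$ systems for each sparse formula. Each system has $(k'm)^T=2^{o_d(1)N}$ vectors $S$, since $T\le\sqrt k+cq$ and $m=2^{\lceil N/k\rceil}$. Each instance has $n=O(m)$ facilities and is constructed in time $2^{o_d(1)N}$.

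Suppose that the solver runs in time $O(n^{(1/2-\varepsilon)d})$. Since $d/k\to2$, one call takes time $O(2^{(1-2\varepsilon+o_d(1))N})$. The total time is then
$$O\bigl(2^{(\varepsilon/2+1-2\varepsilon+o_d(1))N}\bigr).$$
For all $d$ beyond some $d_0$, this is $O(2^{(1-\varepsilon)N})$, a contradiction. The same argument applies to a solver for Problem H. ◇

### 4.2 Weighted case

The lower bound carries over to Problem FW, which contains FU. For the matching upper bound we use a standard linearization, as in [6]. It treats both models at once.

**Property 6**
*For fixed $d\ge2$, Problems FW and VW can be decided with $O(n^{\lfloor d/2\rfloor+2})$ arithmetic operations.*

Proof:
Put $t_j=t/w_j$. The condition $g(X,r)\le t$ says that, for every $j$,
$$|X-A_j|^2\le(r+t_j)^2,\qquad\text{and}\qquad|X-A_j|^2\ge(r-t_j)^2\ \text{ if }r\ge t_j.$$
With the new variable $s=|X|^2-r^2$, these inequalities are linear in $(X,r,s)$.

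The numbers $t_j$ cut the range of $r$ into at most $n+1$ intervals. Each interval gives a polyhedron in $\mathbb R^{d+2}$ with $O(n)$ constraints. For Problem FW, add the constraint $r=r_0$.

Each polyhedron can be constructed and divided into simplices, possibly with vertices at infinity, in $O(n^{\lfloor d/2\rfloor+1})$ operations [7]. Testing whether a simplex meets the quadric $s=|X|^2-r^2$ is a problem of constant size. ◇

## 5 Sphere of variable radius

### 5.1 High dimension

Property 5(b) was proved for all radii. Algorithm 1 therefore works unchanged with a solver for Problem VU. This completes the proof of Theorem 1. With Property 6, we obtain the following.

**Corollary 1**
*For any one of Problems FU, FW, VU and VW, let $\alpha(d)$ be the infimum of the exponents $\alpha$ for which the problem in $\mathbb R^d$, with integer data of polynomial size, can be decided in time $O(n^\alpha)$. Under SETH, $\alpha(d)/d\to1/2$.*

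### 5.2 Three dimensions

We now place clusters of facilities near the two poles of a shell with radii $1$ and $2$. Each pole tests two orthogonal coordinates of the center.

Let $G\ge2$ be of polynomial size. Let $B_1,\dots,B_4$ each consist of $O(n)$ numbers in $[-G,G]$, together with $\pm11G$. For $|x|\le11G$, put
$$f_i(x)=\max\{(x-a)(a'-x):\ a<a'\text{ consecutive in }B_i\}.$$
The maximum is attained by a pair enclosing $x$. Thus $f_i\ge0$, with equality exactly on $B_i$. If consecutive elements of $B_i$ differ by at least $\gamma$, then
$$f_i(x)\ge\tfrac\gamma2\,\mathrm{dist}(x,B_i).\tag{9}$$

Let $(e_1,e_2)$ and $(e_3,e_4)$ be orthonormal bases of $\mathbb R^2$, and define
$$\Phi(\xi)=\max\{f_1(e_1\cdot\xi)+f_2(e_2\cdot\xi),\ f_3(e_3\cdot\xi)+f_4(e_4\cdot\xi)\}.$$
For a center $X$, let $\Omega(X)=2\min_rg(X,r)$. This is the difference between the largest and smallest distances from $X$ to the facilities.

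**Property 7**
*For sufficiently small $\lambda=n^{-O(1)}$, one can construct $O(n)$ facilities in $\mathbb R^3$ such that:*

*(a) for every $|\xi|\le G-1$, some center $X$ has $\Omega(X)\le1+\frac14\lambda^2\Phi(\xi)+O^*(\lambda^3)$;*

*(b) if $\Omega(X)\le1+\lambda$, then $\Omega(X)\ge1+\frac14\lambda^2\Phi(\xi)-O^*(\lambda^3)$ for some $|\xi|\le10G$.*

Proof:
For $h\in\{1,2\}$, $p\in\mathbb R^2$ and $\mu\in\mathbb R$, define the point
$$A(h,p,\mu)=\Bigl(\lambda p,\ h+\lambda^2\bigl(\mu-\tfrac{|p|^2}{2h}\bigr)\Bigr).$$
Let $X=(\lambda\xi,z)$ with $|X|\le10\lambda G$. For polynomially bounded $p$ and $\mu$, expanding the square root gives
$$|X-A(h,p,\mu)|=h-z+\lambda^2\Bigl(\frac{|\xi|^2}{2h}-\frac{p\cdot\xi}{h}+\mu\Bigr)+O^*(\lambda^3).$$

The *northern* facilities are
$$A\bigl(1,\tfrac{a+a'}4e_1,\tfrac{aa'}4\bigr)\qquad\text{and}\qquad A\bigl(2,-\tfrac{a+a'}2e_2,-\tfrac{aa'}4\bigr),$$
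for consecutive $a<a'$ in $B_1$ and in $B_2$, respectively.

Write $x_i=e_i\cdot\xi$, and note that $(a+a')x-aa'=x^2+(x-a)(a'-x)$. Up to $O^*(\lambda^3)$, the smallest and largest northern distances are
$$1-z+\tfrac{\lambda^2}4\bigl(2|\xi|^2-x_1^2-f_1(x_1)\bigr),\qquad 2-z+\tfrac{\lambda^2}4\bigl(|\xi|^2+x_2^2+f_2(x_2)\bigr).$$
Since $x_1^2+x_2^2=|\xi|^2$, their difference is
$$1+\tfrac{\lambda^2}4\bigl(f_1(x_1)+f_2(x_2)\bigr)+O^*(\lambda^3).\tag{10}$$

The *southern* facilities are built in the same way from $B_3,B_4,e_3,e_4$, and then reflected in the horizontal plane. The same formulas apply to them, with $-z$ in place of $z$.

Finally, add twelve *guards* $(1+\lambda G)u$ and $(2-\lambda G)u$, where $u$ runs over the six signed coordinate vectors.

(a) Choose $z=O^*(\lambda^2)$ so that the smallest northern and southern distances agree up to $O^*(\lambda^3)$. These distances are $1+O^*(\lambda^2)$, and the largest ones are $2+O^*(\lambda^2)$. Since $|X|\le\lambda(G-1)+O^*(\lambda^2)$, the distances to the guards lie in $[1+\lambda/2,\ 2-\lambda/2]$. No guard is extreme, and the claim follows from (10) and its southern counterpart.

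(b) Put $s=|X|$, and choose $u$ with $u\cdot X\ge s/\sqrt3$. Then
$$|X+2u|-|X-u|=\frac{3+6\,u\cdot X}{|X+2u|+|X-u|}\ge\frac{3+3s}{3+2s}.$$
The guards near $-2u$ and $u$ give
$$\Omega(X)\ge1+\frac{s}{3+2s}-2\lambda G .$$
Thus $\Omega(X)\le1+\lambda$ forces $s\le10\lambda G$ for small $\lambda$. Formula (10) and its southern counterpart now apply. ◇

Proof of Theorem 2:
Sort the sets, round the facilities to multiples of $\lambda^3$, and scale them to integers. This takes time $O(n\log n)$.

Let $\gamma_0<\gamma_1\le1$ satisfy $\gamma_1-\gamma_0\ge n^{-O(1)}$. By Property 7, with $\lambda$ small enough, one instance of Problem VU distinguishes
$$\min_{|\xi|\le G-1}\Phi(\xi)\le\gamma_0\qquad\text{from}\qquad\min_{|\xi|\le10G}\Phi(\xi)\ge\gamma_1 .$$
In both reductions, we take $G-1$ to exceed twice the largest absolute value in the sets below. The added elements $\pm11G$ are at distance at least $G$ from every $x_i$ that occurs.

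(a) Use the sets $T_0$, $\sqrt3\,T_2$, $\sqrt3\,T_1$ and $T_3$, in this order. Choose the bases so that
$$x_3=\tfrac12(\sqrt3x_1+x_2),\qquad x_4=\tfrac12(\sqrt3x_2-x_1).$$
On these sets, the two relations read $2t_1=t_0+t_2$ and $2t_3=3t_2-t_0$. They characterize arithmetic progressions, so a progression gives a zero of $\Phi$.

Conversely, suppose $\Phi(\xi)<1/100$. By (9), each $x_i$ is within $1/50$ of its set. The two integer relations then hold with error less than $1$, and hence exactly. Take $\gamma_0=0$ and $\gamma_1=1/100$.

(b) Let $M\ge1$ bound the absolute values of the entries, and put $\theta=1/(1000M^2)$. Use the sets
$$\{i+\theta a_i\},\quad\{j+\theta b_j\},\quad\Bigl\{\frac{l+\theta c_l}{\sqrt2}\Bigr\},\quad\Bigl\{\frac{l\pm2\theta M}{\sqrt2}:\ l\in\mathbb Z,\ |l|\le n\Bigr\},$$
with $x_3=(x_1+x_2)/\sqrt2$ and $x_4=(x_2-x_1)/\sqrt2$.

A solution gives a point where $f_1,f_2,f_3$ vanish and $f_4\le2\theta^2M^2=\theta/500$.

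Conversely, suppose $\Phi(\xi)<\theta/100$. The first three sets have gaps of at least $1/2$. By (9), each of $x_1,x_2,x_3$ is within $\theta/25$ of its set. Hence
$$|i+j-l+\theta(a_i+b_j-c_l)|<\theta$$
for some $i,j,l$. Since $3\theta M+\theta<1$, this forces $l=i+j$, and then $a_i+b_j=c_l$. Take $\gamma_0=\theta/500$ and $\gamma_1=\theta/100$. ◇
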